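\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\def\x{\mathbf{x}}
\def\R{\mathbb{R}}
\def\L{\mathcal{L}}
\def\D{\mathcal{D}}
\def\E{\mathrm{E}}

\title{A Short Analysis of Adaptive Sampling and Mini-Batch\\ Stochastic Gradient Descent (SGD) for Distance Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distance metric learning (DML), each update of stochastic gradient descent (SGD) costs a projection onto the positive semi-definite cone. Qian, Jin, Yi, Zhang and Zhu proposed skipping updates by adaptive sampling, and their main theorem bounds both the loss and the number of updates with high probability. We give a short, elementary proof of that theorem, with smaller constants when the starting point is feasible. The loss bound comes from a single application of $e^x\le 1+x+x^2$ to the increments of the squared distance to the optimum. It needs no regret bound, noise decomposition, peeling or online-to-batch conversion. The same argument covers mini-batch SGD and one of the hybrid methods. We also show that the mini-batch bound stated by Qian et al.\ needs a correction in its dependence on the confidence level.
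\end{abstract}

\section{Introduction}

Distance metric learning (DML) looks for a positive semi-definite (PSD) matrix under which similar points are closer than dissimilar ones. When the matrix is trained by stochastic gradient descent (SGD), most of the time goes into restoring the PSD constraint after each update. Qian et al.~\cite{qian} reduce this cost in two ways. Their {\bf Mini-SGD} updates once per batch of constraints. Their new adaptive sampling method, {\bf AS-SGD}, updates with probability equal to the absolute derivative of the loss. The guarantee for AS-SGD, Theorem~2 of~\cite{qian}, is the result proved in that paper, and we call it the main theorem.\footnote{All references are to the arXiv version of April 2013. We have not seen the text of the journal version, or the external supplement to which the proof of the mini-batch bound is deferred.}

The difficulty in the main theorem is that the variance of the noise depends on the loss that one is trying to bound. The proof in~\cite{qian} starts from a regret inequality with two random error terms, one quadratic and one linear in the stochastic gradient. Each is controlled by Bernstein's inequality for martingales, with a union bound over dyadic ranges of the variance (``peeling''), and the resulting square roots are then absorbed into the loss. This bounds the losses observed during the run. Passing to the objective value of the averaged solution takes a further online-to-batch argument, which is not given there.

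In this work, we do not split the progress of SGD into error terms. We study the change in the squared distance to the optimum, taken \emph{after} the projection. This one quantity has all the properties we need:
\begin{itemize}
\item it is bounded, and so is its telescoping sum, because the domain is bounded;
\item its conditional mean involves the objective itself, by convexity;
\item its square is at most a constant times the squared step, by the triangle inequality.
\end{itemize}
One exponential moment bound then gives the loss bound, with no parameter to tune. The same moment bound counts the updates.

Section~\ref{sec:related} compares this argument with earlier ones. Section~\ref{sec:main} states the guarantees, and Section~\ref{sec:conclusion} concludes. The main proof is Appendix~\ref{app:main}. Appendix~\ref{app:start} treats an infeasible starting point, which the proof in~\cite{qian} does not consider, and Appendix~\ref{app:mini} treats mini-batches.

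\section{Related work}
\label{sec:related}

Bounding the squared gradient by the loss, and moving the result to the left-hand side, is a standard route to small-loss bounds. Srebro et al.~\cite{srebro} use it for SGD and Cotter et al.~\cite{cotter} for mini-batches. Haimovich et al.~\cite{haimovich} analyze more general loss-based sampling rules. These guarantees for SGD hold in expectation.

For high probability, Jin~\cite{jin} combines a regret inequality with two martingale bounds and peeling. It is well known that peeling can be avoided by the fixed-parameter form of Freedman's inequality~\cite{freedman} given by Beygelzimer et al.~\cite{beygelzimer}. Our Lemma~\ref{lem:exp} is an uncentered version of that inequality with the same proof, and it is not new. The simplest related analysis we know is that of Galli et al.~\cite{galli}, for unconstrained SGD when all the sample losses share a minimizer. It has no peeling, but it still derives a pathwise bound, centers the losses, bounds the range and variance of the resulting martingale, and chooses a parameter to absorb the variance. Without a shared minimizer it needs a second martingale.

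Closest in method are analyses that exponentiate a potential function, an idea found in Hajek's drift analysis~\cite{hajek}. Law et al.~\cite{law} apply it to the distance to the optimum for sharp objectives. Liu et al.~\cite{liu} bound the moment generating function of a weighted sum built from the one-step inequalities of SGD. Both assume light-tailed gradient noise. Our contribution is the observation that, on a bounded domain, the unweighted increments of the squared distance can be put directly into Lemma~\ref{lem:exp}. Only two moments of the stochastic gradient are then needed, and the randomness of the constraints and of the sampling decisions is handled in one step.

\section{Guarantees for Mini-batch and Adaptive Sampling}
\label{sec:main}

We recall the setting of~\cite{qian} and then take its algorithms in turn, keeping its theorem numbers.

\subsection{DML with Triplet Constraints}

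A triplet $(\x_i^t,\x_j^t,\x_k^t)$ of points in $\R^d$ asks that $\x_i^t$ be closer to $\x_j^t$ than to $\x_k^t$. It enters the problem through the matrix
\[
A_t=(\x_i^t-\x_k^t)(\x_i^t-\x_k^t)^\top-(\x_i^t-\x_j^t)(\x_i^t-\x_j^t)^\top .
\]
We write $\|\cdot\|$ for the Frobenius norm and assume $\|A_t\|\le A$ for all triplets. For a parameter $L>0$, the loss of a metric $M$ on the triplet is
\[
\ell_t(M)=\ell(\langle M,A_t\rangle),\qquad \ell(z)=\frac1L\ln\bigl(1+e^{-L(z-1)}\bigr).
\]
The objective $\L(M)$ is the average loss over a list $\D$ of $N$ triplets, and $M_*$ minimizes it over
\[
\Omega=\{M: M\succeq0,\ \|M\|\le R\}.
\]
Let $\Pi_\Omega$ be the Euclidean projection onto $\Omega$, let $\eta>0$ be the step size, and put
\[
\gamma=\eta LA^2 .
\]

The algorithms sample their triplets, as in Section~3.1 of~\cite{qian}. We take this to mean independent uniform draws from $\D$, and from now on $t$ indexes the rounds. The proofs apply unchanged to independent draws from any distribution, with $\L$ the expected loss. Remark~3 discusses a fixed order.

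We use the following standard facts about the domain and the loss.

\begin{prop}\label{prop:domain}
For $M,M'\in\Omega$ and any $Y$, we have $\|M-M'\|^2\le 2R^2$ and $\|\Pi_\Omega(Y)-M\|\le\|Y-M\|$.
\end{prop}
\noindent The first inequality holds because $\langle M,M'\rangle\ge0$ for PSD matrices. The second holds for the projection onto any closed convex set.

\begin{prop}\label{prop:loss}
The function $\ell$ is positive and convex, $-1<\ell'<0$, and $|\ell'|\le L\ell$.
\end{prop}
\noindent Indeed, $\ell'(z)=-1/(1+e^{L(z-1)})$ is increasing, and $L\ell=-\ln(1-|\ell'|)\ge|\ell'|$.

\subsection{Mini-batch SGD (Mini-SGD)}

Mini-SGD starts at $M_1=I$ and runs for $T=N/b$ rounds. In round $t$ it draws $b$ triplets, computes the average $H_t$ of their loss gradients at $M_t$, and sets $M_{t+1}=\Pi_\Omega(M_t-\eta H_t)$. Its output is $\bar M=\frac1T\sum_{t=1}^TM_t$.

\begin{thm}\label{thm:mini}
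Let $I\in\Omega$, $\gamma<2/5$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Mini-SGD satisfies
\begin{equation}\label{eq:mini}
\L(\bar M)\le\frac{1}{1-\frac52\gamma}\left(\L(M_*)+\frac{bR^2}{\eta N}\ln\frac e\delta\right).
\end{equation}
\end{thm}

\noindent{\bf Remark 1}\quad Theorem~1 of~\cite{qian} asserts instead that, with probability $1-2\delta$ and for some $C_1\le32$,
\begin{equation}\label{eq:claimed}
\L(\bar M)\le\frac1{1-3\gamma}\left(\L(M_*)+\frac{bR^2}{2\eta N}+\frac{C_1A^2\eta}{N}\Bigl[\log\frac{2N}{\delta b}\Bigr]^2\log\frac{\lceil\log_2N\rceil}{\delta}\right).
\end{equation}
Here the term in $R^2/\eta$ does not depend on $\delta$, so (\ref{eq:mini}) does not imply (\ref{eq:claimed}). In fact (\ref{eq:claimed}) is false under independent sampling.

\begin{prop}\label{prop:counter}
For every $b\ge1$ there are $\delta\in(0,1/2)$ and an instance with $I\in\Omega$ and $\gamma<1/3$ on which (\ref{eq:claimed}) fails with probability greater than $2\delta$.
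\end{prop}

\subsection{Adaptive Sampling based SGD (AS-SGD)}

AS-SGD starts at $M_1=I$ and runs for $N$ rounds. In round $t$ it draws a triplet, and then a bit $Z_t$ that equals $1$ with probability
\[
p_t=|\ell'(\langle M_t,A_t\rangle)| .
\]
If $Z_t=1$ it sets $M_{t+1}=\Pi_\Omega(M_t+\eta A_t)$, and otherwise $M_{t+1}=M_t$. Its output is $\bar M=\frac1N\sum_{t=1}^NM_t$. This is Algorithm~2 of~\cite{qian}, since the sign of $\ell'$ is always $-1$.

Part (a) below is the main theorem of~\cite{qian}. The conditions $\gamma<1/3$ and $N\ge2$ are implicit there, in the denominator $1-3\gamma$ and in $\ln m$.

\begin{thm}\label{thm:as}
Let $\gamma<1/3$, $N\ge2$ and $\delta\in(0,1)$. Put $m=\lceil\log_2(N^2)\rceil$ and
\[
C_2=\max\left\{\frac12+16\ln\frac m\delta,\ \frac54A^2\ln\frac m\delta,\ RA\ln\frac{2m}\delta\right\}.
\]
\begin{enumerate}
\item[(a)] With probability at least $1-2\delta$, AS-SGD satisfies
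\begin{align}
\L(\bar M)&\le\frac{\L(M_*)}{1-3\gamma}+\frac{C_2}{(1-3\gamma)N}\left(\frac{R^2}\eta+\eta+1\right),\label{eq:as}\\
\sum_{t=1}^NZ_t&\le\frac32L\sum_{t=1}^N\ell_t(M_t)+\frac52\ln\frac m\delta .\label{eq:count}
\end{align}
\item[(b)] If $I\in\Omega$, then with probability at least $1-2\delta$ it satisfies the stronger bounds
\begin{align}
\L(\bar M)&\le\frac1{1-\frac52\gamma}\left(\L(M_*)+\frac{R^2}{\eta N}\ln\frac e\delta\right),\label{eq:as2}\\
\sum_{t=1}^NZ_t&\le\frac32L\sum_{t=1}^N\ell_t(M_t)+2\ln\frac1\delta .\label{eq:count2}
\end{align}
\end{enumerate}
\end{thm}

\noindent{\bf Remark 2}\quad The proof in~\cite{qian} treats every iterate as a point of $\Omega$, so it works in the setting of part (b). In that setting the $\ln m$ caused by peeling and the terms $\eta+1$ are unnecessary.

\medskip
\noindent{\bf Remark 3}\quad Some randomness in the triplets is necessary for (\ref{eq:as}). Take $d=R=A=1$, and process a list in which $A_t=0$ in the first half and $A_t=-1$ in the second. Then $M_*=0$ and $\bar M\ge1/2$. Since $|\ell'|\ge1/2$ on $(-\infty,1]$, we get $\L(\bar M)\ge\L(M_*)+1/8$. Yet for $\eta=N^{-1/2}$ the right-hand side of (\ref{eq:as}) tends to $\L(M_*)$.

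For one pass in a fixed order, part (b) remains true with $\frac1N\sum_t\ell_t(M_t)$ in place of $\L(\bar M)$. This is the quantity that the calculation in~\cite{qian} controls. To obtain it, read $\ell_t$ for $\L$ in round $t$ of Lemma~\ref{lem:sgd} and its proof, and use $\sum_t\ell_t(M_*)=N\L(M_*)$.

\subsection{Hybrid Approaches}

The hybrid method HA-SGD, which is not analyzed in~\cite{qian}, applies adaptive sampling to whole batches. It takes the Mini-SGD step with $H_t/q_t$ in place of $H_t$ with probability $q_t=\min\{1,\|H_t\|/W\}$, and otherwise does not move. Here $W$ is an estimate of the largest gradient norm, and we cap $q_t$ at $1$ in case the estimate is too small.

\begin{cor}\label{cor:hybrid}
Theorem~\ref{thm:mini} also holds for HA-SGD, for any $W\in(0,A]$ fixed before the run.
\end{cor}

\section{Conclusion}
\label{sec:conclusion}

The loss guarantee for adaptive sampling follows from one exponential moment bound for the squared distance to the optimum. Because the argument uses only two moments of the stochastic gradient, it also applies to Mini-SGD and HA-SGD. It does not cover the other hybrid method of~\cite{qian}, HR-SGD, whose importance weights can make the second moment much larger. We also leave open a bound on $\L(\bar M)$ for sampling without replacement.

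\appendix

\section{Proof of Theorem~\ref{thm:as}}
\label{app:main}

Given a filtration $(\mathcal F_t)$, write $\E_t=\E[\,\cdot\mid\mathcal F_{t-1}]$. Unless stated otherwise, $\mathcal F_t$ is the history of the first $t$ rounds.

\begin{lem}[cf.~\cite{freedman,beygelzimer}]\label{lem:exp}
If $X_1,\dots,X_T\in[-1,1]$ are adapted, then with probability at least $1-\delta$,
\[
\sum_{t=1}^TX_t\le\sum_{t=1}^T\E_t[X_t+X_t^2]+\ln\frac1\delta .
\]
\end{lem}
\begin{proof}
Let $c_t=\E_t[X_t+X_t^2]$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\E_te^{X_t}\le1+c_t\le e^{c_t}$. Hence $\E\exp\sum_t(X_t-c_t)\le1$, and Markov's inequality gives the claim.
\end{proof}

\begin{lem}\label{lem:sgd}
Let $M_1\in\Omega$ and $M_{t+1}=\Pi_\Omega(M_t-\eta G_t)$ for $t=1,\dots,T$, where
\begin{equation}\label{eq:moments}
\E_tG_t=\nabla\L(M_t),\qquad \E_t\|G_t\|^2\le LA^2\L(M_t).
\end{equation}
Then with probability at least $1-\delta$,
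\[
\Bigl(1-\frac52\gamma\Bigr)\sum_{t=1}^T\L(M_t)\le T\L(M_*)+\frac{R^2}\eta\ln\frac e\delta .
\]
\end{lem}
\begin{proof}
Put
\[
D_t=\|M_t-M_*\|,\qquad X_t=\frac{D_{t+1}^2-D_t^2}{2R^2}.
\]
By Proposition~\ref{prop:domain}, $D_t\le\sqrt2R$, so $|X_t|\le1$ and $\sum_tX_t\ge-1$. The same proposition gives $D_{t+1}\le\|M_t-\eta G_t-M_*\|$ and $|D_{t+1}-D_t|\le\|M_{t+1}-M_t\|\le\eta\|G_t\|$. These yield, respectively,
\[
X_t\le\frac\eta{R^2}\langle G_t,M_*-M_t\rangle+\frac{\eta^2\|G_t\|^2}{2R^2},
\qquad
X_t^2=\frac{(D_{t+1}+D_t)^2(D_{t+1}-D_t)^2}{4R^4}\le\frac{2\eta^2\|G_t\|^2}{R^2}.
\]
Adding them, and using (\ref{eq:moments}) and the convexity of $\L$, we get
\[
\E_t[X_t+X_t^2]\le\frac\eta{R^2}\Bigl(\L(M_*)-\L(M_t)+\frac52\gamma\L(M_t)\Bigr).
\]
Substitute this and $\sum_tX_t\ge-1$ into Lemma~\ref{lem:exp}, and multiply by $R^2/\eta$.
\end{proof}

\noindent{\bf The loss.} Suppose $I\in\Omega$. Then AS-SGD is the iteration of Lemma~\ref{lem:sgd} with $G_t=-Z_tA_t$. Averaging over $Z_t$ and then over the triplet, Proposition~\ref{prop:loss} gives
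\[
\E_tG_t=\E_t[-p_tA_t]=\nabla\L(M_t),\qquad \E_t\|G_t\|^2\le A^2\,\E_tp_t\le LA^2\L(M_t).
\]
Since $\L(\bar M)\le\frac1N\sum_t\L(M_t)$, Lemma~\ref{lem:sgd} gives (\ref{eq:as2}) with probability at least $1-\delta$.

\medskip
\noindent{\bf The number of updates.} Apply Lemma~\ref{lem:exp} to $X_t=Z_t/2$, now including the $t$-th triplet in $\mathcal F_{t-1}$. Then $\E_t[X_t+X_t^2]=\frac34p_t\le\frac34L\ell_t(M_t)$, which gives (\ref{eq:count2}) with probability at least $1-\delta$.

\medskip
A union bound proves part (b). Since $m\ge2$, we have $\ln(e/\delta)\le C_2$, so part (a) follows when $I\in\Omega$. \qed

\section{Theorem~\ref{thm:as}(a) with an Infeasible Start}
\label{app:start}

Suppose $I\notin\Omega$. The proof of (\ref{eq:count2}) did not use feasibility, so it suffices to prove (\ref{eq:as}) with probability $1-\delta$. We only have to account for the rounds up to the first update. We may assume $\delta<1/2$, so that $h=\ln(2/\delta)>1$.

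Let $\sigma$ be the first round with $Z_t=1$, or $N$ if there is none. Then $M_t=I$ for $t\le\sigma$. With $p=\E p_1\in(0,1)$, we have $\Pr(\sigma>k)\le e^{-pk}$ for integers $k\ge0$. Taking $k=\lceil h/p\rceil$ shows that $p\sigma\le1+h$ with probability at least $1-\delta/2$.

Write $A_1=uu^\top-vv^\top$. Then $\langle I,A_1\rangle^2=(|u|^2-|v|^2)^2\le|u|^4+|v|^4-2(u^\top v)^2=\|A_1\|^2$. By convexity,
\[
\L(I)-\L(M_*)\le\E\bigl[p_1\langle A_1,M_*-I\rangle\bigr]\le p\,(RA+A).
\]
Conditionally on the first $\sigma$ rounds, any remaining rounds form a run started in $\Omega$, to which we apply Lemma~\ref{lem:sgd} with $\delta/2$. Adding the two parts gives, with probability at least $1-\delta$,
\[
\Bigl(1-\frac52\gamma\Bigr)N\L(\bar M)\le N\L(M_*)+(1+h)\Bigl(\frac{R^2}\eta+RA+A\Bigr).
\]
Since $1+h\le2h$ and $2RA\le R^2/\eta+\eta A^2$, the last term is at most $h(3R^2/\eta+\eta A^2+2A)$. This is at most $C_2(R^2/\eta+\eta+1)$, because $C_2\ge h\max\{16,A^2\}\ge4Ah$. \qed

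\section{Proofs for Mini-batches}
\label{app:mini}

\begin{proof}[Proof of Theorem~\ref{thm:mini} and Corollary~\ref{cor:hybrid}]
We have $\E_tH_t=\nabla\L(M_t)$, and Proposition~\ref{prop:loss} gives $\|H_t\|\le A$ and $\E_t\|H_t\|\le LA\L(M_t)$. Thus $G_t=H_t$ satisfies (\ref{eq:moments}). For HA-SGD, $G_t$ equals $H_t/q_t$ with probability $q_t$ and $0$ otherwise. Given the batch, it has mean $H_t$ and second moment $\|H_t\|\max\{W,\|H_t\|\}\le A\|H_t\|$, so (\ref{eq:moments}) holds again. In both cases, apply Lemma~\ref{lem:sgd} with $T=N/b$ and use the convexity of $\L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
We use Le Cam's two-point method. Fix $b$, let $n$ be a large multiple of $2b$, and set
\[
d=R=1,\quad A=\tfrac12,\quad L=n^2,\quad N=n^6,\quad \eta=n^{-4},\quad \mu=8bn^{-2},\quad \delta=e^{-65b^2n^2}.
\]
Then $\Omega=[0,1]$ and $\gamma=n^{-2}/4$. Let $\D_\pm$ be a list in which a fraction $(1\pm\mu)/2$ of the triplets are $(0,0,2^{-1/2})$, with $A_t=1/2$, and the others are $(0,2^{-1/2},0)$, with $A_t=-1/2$. For $|z|\le1/2$ we have $0\le\ell(z)-(1-z)\le e^{-L/2}$. So, uniformly on $\Omega$, the two objectives are
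\[
\L_\pm(M)=1\mp\mu M/2+O(e^{-n^2/2}).
\]

The term of (\ref{eq:claimed}) containing $C_1$ is $O(n^{-4})$. Hence (\ref{eq:claimed}) bounds the excess loss by $(3/4+b/2+o(1))n^{-2}$. Let $S=\{\bar M\le1/2\}$. On $S$ for $\D_+$, and on $S^c$ for $\D_-$, the excess loss is at least $\mu/4-o(n^{-2})=(2b-o(1))n^{-2}$. So (\ref{eq:claimed}) fails on these events for large $n$.

For both lists, $\bar M$ is the same function of the sequence $s$ of the $N$ sampled signs. Let $P_\pm$ be the law of $s$. If (\ref{eq:claimed}) failed with probability at most $2\delta$ for both lists, the Cauchy--Schwarz inequality on $S$ and on $S^c$ would give
\[
(1-\mu^2)^{N/2}=\sum_s\sqrt{P_+(s)P_-(s)}\le\sqrt{P_+(S)}+\sqrt{P_-(S^c)}\le\sqrt{8\delta}.
\]
But $(1-\mu^2)^N=e^{-(64b^2+o(1))n^2}>8\delta$ for large $n$, a contradiction.
\end{proof}

\end{document}
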